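# A classification of bilevel programming problems whose lower level programs are max–min combinations of concave criteria and its application to newsvendor problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study bilevel programming problems in which the follower maximizes, over an $m$-dimensional polytope, a fixed continuous piecewise affine function of several concave criteria. We determine exactly which of these functions allow the lower level program to be eliminated for all such criteria. A finite test divides them into three classes. In the first class, the optimistic problem with differentiable criteria has an explicit single level equivalent whose size is polynomial in $m$ and in the number of vertices. In the second class a finite equivalent exists if $m=1$. In all remaining cases the follower can imitate an arbitrary smooth nonconvex follower on a polytope, with at most one extra variable. Moreover, no single level problem that uses the criteria only near a bounded number of points then gives the optimal decisions of an opposed leader for all smooth concave criteria. For a fixed polytope, computing the follower's optimal value within $\varepsilon$ takes $O(\log(1/\varepsilon))$ first order evaluations when an equivalent exists. Otherwise it takes $\Theta(\varepsilon^{-(m-1)/2})$ evaluations in the second class and $\Theta(\varepsilon^{-m/2})$ in the third. We apply the results to one-shot newsvendor models with several products.

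**Keywords** Bilevel programming · Max–min optimization · Nonconvex · Nonsmooth · Single level reformulation · Oracle complexity · One-shot decision theory

## 1 Introduction

In a bilevel programming problem (BLPP), a leader chooses $x\in X\subset\mathbb R^n$ and a follower answers with an element of $S(x)$, the set of global optimal solutions of a lower level program. With the leader's objective $u$, the optimistic BLPP is

$$\max_{x\in X}\ \max_{y\in S(x)}u(x,y),\tag{1.1}$$

and the pessimistic BLPP is

$$\max_{x\in X}\ \min_{y\in S(x)}u(x,y).\tag{1.2}$$

Most methods begin by replacing the condition $y\in S(x)$ with ordinary constraints. If the lower level program is convex and regular, its Karush–Kuhn–Tucker (KKT) conditions do this exactly (Luo et al. 1996; Dempe 2002). This step has recently been automated (Zhu and Boedecker 2026), and Stein and Zemkoho (2026) have proposed a new reformulation of the pessimistic problem.

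For a nonconvex lower level program, the KKT approach can miss the optimal solution (Mirrlees 1999). The optimal value function approach (Outrata 1990; Ye and Zhu 1995) is exact, but it leaves a global optimization problem inside a constraint. That problem must then be smoothed (Lin et al. 2014) or bounded iteratively (Mitsos et al. 2008). Even polynomial BLPPs are extremely hard in general (Bolte et al. 2024). It is therefore natural to ask which nonconvex lower level programs can be eliminated as completely as convex ones.

Zhu and Guo (2017) gave examples arising from the one-shot decision theory of Guo (2011). Given a likelihood $g(y)$ and a satisfaction level $h(x,y)$, the followers of their Models I, II, III and IV maximize, respectively,

$$\min\{g,h\},\qquad\min\{1-g,h\},\qquad\min\{g,1-h\},\qquad\min\{1-g,1-h\}.$$

The leader's objective is $h$. The leader is optimistic in the first two models and pessimistic in the last two. For one dimensional $y$ and quasi-concave data, Zhu and Guo gave single level forms with at most two copies of $y$, and they left higher dimensions open. Further specific models were treated by Zhu (2019) and Zhu and Guo (2020).

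We consider all max–min combinations at once. Let $Y\subset\mathbb R^m$ be a polytope, and let $f=(f_1,\dots,f_q)$ be a vector of *criteria* $f_i(x,y)$ that are concave in $y$. The lower level program is

$$v(x):=\max_{y\in Y}\Phi\big(f(x,y)\big),\tag{1.3}$$

where the *rule* $\Phi:\mathbb R^q\to\mathbb R$ is built from finitely many affine functions $\ell_j$:

$$\Phi(a)=\max_r\ \min_{j\in T_r}\ell_j(a).\tag{1.4}$$

Every continuous piecewise affine function has this form. Convex, reverse convex and difference-of-convex objectives all occur in (1.3).

We divide the rules into Classes A, B and C by looking at the signs of their slopes and at their local maxima along lines parallel to $(1,\dots,1)$. Table 1 summarizes the results.

**Table 1** The classification, for a fixed rule and a fixed $m$-dimensional polytope

| Rule | Finite single level equivalent | Evaluations needed for $v(x)$ within $\varepsilon$ |
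|---|---|---|
| Class A | yes | $O(\log(1/\varepsilon))$ |
| Class B, $m=1$ | yes | $O(\log(1/\varepsilon))$ |
| Class B, $m\ge2$ | no | $\Theta(\varepsilon^{-(m-1)/2})$ |
| Class C | no | $\Theta(\varepsilon^{-m/2})$ |

Here "yes" means that one explicit system, using values and gradients of the criteria, is equivalent to (1.1) for all differentiable concave criteria and all $u$. "No" means that, already for the leader who minimizes $v(x)$, no problem using the criteria near a bounded number of points has the right optimal decisions for all smooth concave criteria. Under a strictness assumption we also treat (1.2) for Class A. The rules of Models I and IV lie in Class A, and those of Models II and III lie in Class B.

Several earlier ideas enter the proofs. Ueing (1972) observed that solutions of regular reverse convex programs solve convex programs with reversed constraints; see also Hillestad and Jacobsen (1980) and Bunin (2016). Lemma 2.2 extends this observation. Cui and Pang (2018) proved finiteness of the set of stationary values for other piecewise programs. Linearization at the solutions of convex subproblems is familiar from the outer approximation method of Duran and Grossmann (1986). The extra variable in Theorem 2.5 follows the passage from difference-of-convex to reverse convex programs (Tuy 1987). Hidden perturbations are the standard tool for lower bounds (Nemirovsky and Yudin 1983; Stephens and Baritompa 1998). To our knowledge, the classification is new, as is the inequality of Theorem 2.1 on which its positive part rests.

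Section 2 defines the classes and proves the statements of Table 1. Section 3 treats newsvendor problems, and Sect. 4 concludes.

## 2 The solutions of Classes A, B and C

Throughout, $Y$ has dimension $m\ge1$ and $N$ vertices, and $\Phi$ is not constant. We write $V(F)$ for the vertex set of a face $F$, $\Delta(J)$ for the probability vectors indexed by $J$, and $\mathbf 1=(1,\dots,1)$. Inequalities between vectors are componentwise. When $x$ is fixed, we omit it and write $v(f)=\max_Y\Phi\circ f$.

A continuous piecewise affine function can be written in the form (1.4) using only those affine functions that agree with it on some nonempty open set (Ovchinnikov 2002). We always use such a representation. We call $\ell_1,\dots,\ell_p$ the *pieces* of $\Phi$ and denote the gradient of $\ell_j$ by $c_j$.

**Definition 2.1** A nonconstant piece is *increasing* if $c_j\ge0$, *decreasing* if $c_j\le0$, and *mixed* otherwise. A point $a\in\mathbb R^q$ is a *ridge point* if $s=0$ is a local maximizer, not necessarily strict, of $s\mapsto\Phi(a+s\mathbf 1)$. Let $R$ be the set of values of $\Phi$ at its ridge points. The rule belongs to

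- Class A if it has no mixed piece and $R$ is finite;
- Class B if it has no mixed piece and $R$ is infinite;
- Class C if it has a mixed piece.

Call $j$ *active* at $a$ if $\ell_j(a)=\Phi(a)$. For all small $b$ we have

$$\Phi(a+b)=\Phi(a)+H_a(b),\qquad H_a(b):=\max_r\ \min_{j\in T_r,\ j\text{ active}}c_j\cdot b,\tag{2.1}$$

where $r$ runs over the indices with $\min_{j\in T_r}\ell_j(a)=\Phi(a)$. Thus $a$ is a ridge point exactly when $H_a(\mathbf 1)\le0$ and $H_a(-\mathbf 1)\le0$.

The signs of the differences $\ell_i-\ell_j$ divide $\mathbb R^q$ into finitely many convex *cells*. The active set and $H_a$ depend only on the cell of $a$. Hence $R$ is finite exactly when $\Phi$ is constant on every cell of ridge points, and this is a finite test.

Every nondecreasing or nonincreasing rule is in Class A, since its ridge values are values of constant pieces. Class A also contains rules that are not monotone, such as $-|\min\{a_1,a_2\}|$, for which $R=\{0\}$. The rule $\min\{a_1,1-a_2\}$ is in Class B, and $a_1-a_2$ is in Class C.

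**Assumption 2.1** For each $x\in X$, every $f_i(x,\cdot)$ is concave on $Y$ and differentiable on a neighborhood of $Y$.

### 2.1 Equivalent models for Class A

Suppose that $\Phi$ has no mixed piece. Put $\sigma_j=1$ for increasing pieces and $\sigma_j=-1$ for decreasing pieces, and define

$$\varphi_j:=\sigma_j\,\ell_j\circ f .$$

Each $\varphi_j$ is a constant plus a nonzero nonnegative combination of the criteria. Let $\mathcal I$ be the set of pairs $\alpha=(J,F)$ of the following two kinds:

- $J$ is a nonempty set of increasing pieces and $F=Y$;
- $J$ is a nonempty set of decreasing pieces and $F$ is a nonempty face of $Y$, possibly $Y$ itself, with $\dim F<|J|$.

Let $\sigma_\alpha$ be the common value of $\sigma_j$ on $J$. A face of dimension less than $p$ is determined by at most $p$ vertices, so $|\mathcal I|\le(2N)^p$. For $\alpha\in\mathcal I$ consider

$$v_\alpha(f):=\max_{y\in F}\ \min_{j\in J}\varphi_j(y).\tag{2.2}$$

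For concave criteria, (2.2) is a convex optimization problem. We first show that these problems control (1.3).

**Lemma 2.1** *Suppose that $\Phi$ has no mixed piece and $a$ is not a ridge point. Then there is a nonempty set $J$ of active pieces, all increasing or all decreasing, such that for all $a'$ near $a$,*

$$\ell_j(a')>\Phi(a)\ \ \text{for all }j\in J\quad\Longrightarrow\quad\Phi(a')>\Phi(a).$$

*Proof* Choose $d\in\{\mathbf 1,-\mathbf 1\}$ with $H_a(d)>0$, and let $J$ be the set of active $j$ with $c_j\cdot d>0$. This set is nonempty, and its pieces are all increasing or all decreasing. By (2.1), it suffices to show that $H_a(b)>0$ whenever $c_j\cdot b>0$ for all $j\in J$.

Suppose instead that $H_a(b)\le0$. The function $s\mapsto H_a(b+sd)$ is continuous, piecewise affine and positive for large $s$. It therefore has a largest zero $s_0\ge0$. On a short interval starting at $s_0$, it equals $c_j\cdot(b+sd)$ for a single active $j$. Then $c_j\cdot d>0$, so $j\in J$. This gives $0=c_j\cdot(b+s_0d)>0$, a contradiction. □

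Recall that a function is *strictly quasi-concave* if its value at each interior point of a segment exceeds the smaller of its values at the two distinct endpoints.

**Lemma 2.2** *Suppose that $\Phi$ has no mixed piece, $f$ is continuous, all $\varphi_j$ are strictly quasi-concave on $Y$, and $v(f)\notin R$. If $y^*$ maximizes $\Phi\circ f$ on $Y$, then for some $\alpha\in\mathcal I$ it is the unique solution of (2.2), and $v(f)=\sigma_\alpha v_\alpha(f)$.*

*Proof* Put $t=v(f)$, and take $J$ from Lemma 2.1 at $a=f(y^*)$. Since $y^*$ is optimal,

$$\text{no }y\in Y\text{ near }y^*\text{ satisfies }\ell_j(f(y))>t\text{ for all }j\in J.\tag{2.3}$$

Suppose first that the pieces in $J$ are increasing, so $\varphi_j(y^*)=t$ on $J$. If some $z\in Y\setminus\{y^*\}$ had $\min_J\varphi_j(z)\ge t$, then $\min_J\varphi_j>t$ on the open segment from $y^*$ to $z$. This contradicts (2.3), and the claim holds with $\alpha=(J,Y)$.

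Now suppose that the pieces in $J$ are decreasing, so $\varphi_j(y^*)=-t$ on $J$. Let $F$ be the face whose relative interior $\operatorname{ri}F$ contains $y^*$. Suppose that $z\in F\setminus\{y^*\}$ has $\min_J\varphi_j(z)\ge-t$. For small $s>0$, the point $y'=y^*+s(y^*-z)$ lies in $F$, and

$$-t=\varphi_j(y^*)>\min\{\varphi_j(z),\varphi_j(y')\},\qquad j\in J .$$

Hence $\varphi_j(y')<-t$ for all $j\in J$, contrary to (2.3). So $y^*$ is the unique maximizer of $\min_J\varphi_j$ on $F$.

It remains to prove $\dim F<|J|$. For $j\in J$, the set $U_j=\{y\in\operatorname{ri}F:\varphi_j(y)>-t\}$ is convex, is open in the affine hull of $F$, and does not contain $y^*$. So there is $\xi_j$ with $\xi_j\cdot(y-y^*)>0$ on $U_j$.

If $\dim F\ge|J|$, some vector $\nu\ne0$ parallel to $F$ is orthogonal to $|J|-1$ of the $\xi_j$. Changing its sign if necessary, we get $\xi_j\cdot\nu\le0$ for all $j\in J$. Let $s>0$ be small. If $\varphi_j(y^*+s\nu)\ge-t$, then $y^*+s\nu/2\in U_j$, which is impossible. Thus $\varphi_j(y^*+s\nu)<-t$ for all $j\in J$, again contrary to (2.3). □

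**Theorem 2.1** *Let $\Phi$ be in Class A. If $f\le\hat f$ on $Y$, and both maps have continuous concave components, then*

$$|v(\hat f)-v(f)|\le\sum_{\alpha\in\mathcal I}\big(v_\alpha(\hat f)-v_\alpha(f)\big).\tag{2.4}$$

*Proof* The numbers $v$ and $v_\alpha$ depend continuously on the criteria in the uniform norm. For $\delta>0$, the criteria $f-\delta|y|^2\mathbf 1$ make every $\varphi_j$ strictly concave. Apply Lemma 2.2 to them and let $\delta\to0$. Since $R$ and $\mathcal I$ are finite, every continuous concave $f$ satisfies

$$v(f)\in R\cup\{\sigma_\alpha v_\alpha(f):\alpha\in\mathcal I\}.\tag{2.5}$$

For $s\in[0,1]$ put $f^s=(1-s)f+s\hat f$. These criteria are concave, and $v_\alpha(f)\le v_\alpha(f^s)\le v_\alpha(\hat f)$. By (2.5), all values $v(f^s)$ lie in

$$R\ \cup\ \bigcup_{\alpha\in\mathcal I}\sigma_\alpha\big[v_\alpha(f),v_\alpha(\hat f)\big].$$

By continuity in $s$, this set contains the whole interval between $v(f)$ and $v(\hat f)$. Comparing Lebesgue measures gives (2.4). □

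Thus a concave majorant that is exact for the convex problems (2.2) also has the exact optimal value in (1.3). This holds even though $\Phi\circ\hat f$ need not lie above or below $\Phi\circ f$. We now build such a majorant from tangent planes.

For each $\alpha=(J,F)\in\mathcal I$, introduce variables $z_\alpha\in F$, $\lambda_\alpha\in\Delta(J)$ and $\omega_\alpha\in\mathbb R$, subject to

$$\begin{aligned}
&\varphi_j(x,z_\alpha)\ge\omega_\alpha,\qquad\lambda_{\alpha j}\big(\varphi_j(x,z_\alpha)-\omega_\alpha\big)=0, &&j\in J,\\
&\textstyle\sum_{j\in J}\lambda_{\alpha j}\nabla_y\varphi_j(x,z_\alpha)\cdot(\bar y-z_\alpha)\le0, &&\bar y\in V(F).
\end{aligned}\tag{2.6}$$

This system is solvable whenever the $\varphi_j$ are differentiable. Indeed, let $z_\alpha$ solve (2.2) and let $\omega_\alpha$ be the optimal value. No direction into $F$ has positive derivative for all those $\varphi_j$ that equal $\omega_\alpha$ at $z_\alpha$, so the minimax theorem supplies $\lambda_\alpha$.

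For $\kappa=(\kappa_1,\dots,\kappa_q)\in\mathcal I^q$, let $L_\kappa$ be the affine map of $y$ whose $i$th component is

$$f_i(x,z_{\kappa_i})+\nabla_yf_i(x,z_{\kappa_i})\cdot(y-z_{\kappa_i}).$$

For each $r$ and $\kappa$, let $\mathcal G_{r\kappa}$ be the following indexed family of affine functions of $y$:

- $\ell_j\circ L_{\kappa'}$, for every increasing $j\in T_r$ and every $\kappa'\in\mathcal I^q$;
- $\ell_j\circ L_\kappa$, for every other $j\in T_r$.

Introduce a variable $t\in\mathbb R$ and weights $\theta^{r\kappa}\in\Delta(\mathcal G_{r\kappa})$, subject to

$$\sum_{\gamma\in\mathcal G_{r\kappa}}\theta^{r\kappa}_\gamma\,\gamma(\bar y)\le t\qquad\text{for all }r,\ \kappa\in\mathcal I^q,\ \bar y\in V(Y).\tag{2.7}$$

**Theorem 2.2** *Let $\Phi$ be in Class A and let Assumption 2.1 hold. Then $v(x)\le t$ if and only if (2.6)–(2.7) has a solution. Consequently, the feasible set of*

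$$\max\ u(x,y)\quad\text{s.t.}\quad x\in X,\ \ y\in Y,\ \ \Phi(f(x,y))\ge t,\ \ \text{(2.6), (2.7)}\tag{2.8}$$

*projects exactly onto $\{(x,y):x\in X,\ y\in S(x)\}$. In particular, (1.1) and (2.8) have the same global optimal pairs $(x,y)$. For a fixed rule, the numbers of added variables and constraints are polynomial in $m$ and $N$.*

*Proof* Fix $x$ and any solution of (2.6). Let $\hat f$ be the componentwise minimum of the maps $L_\kappa$. It is concave, and $\hat f\ge f$ on $Y$. For $\alpha=(J,F)$ and $y\in F$, the inequality $\hat f\le L_{(\alpha,\dots,\alpha)}$ and (2.6) give

$$\min_{j\in J}\sigma_j\ell_j(\hat f(y))\le\sum_{j\in J}\lambda_{\alpha j}\big[\varphi_j(z_\alpha)+\nabla\varphi_j(z_\alpha)\cdot(y-z_\alpha)\big]\le\omega_\alpha\le v_\alpha(f).$$

Hence $v_\alpha(\hat f)=v_\alpha(f)$ for every $\alpha$, and Theorem 2.1 yields $v(\hat f)=v(f)$.

At each $y$ we have $\hat f(y)\le L_\kappa(y)$ for all $\kappa$, with equality for some $\kappa$. That $\kappa$ minimizes $\ell_j(L_\kappa(y))$ for all increasing $j$ and maximizes it for all other $j$. Therefore

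$$v(\hat f)=\max_{r,\kappa}\ \max_{y\in Y}\ \min_{\gamma\in\mathcal G_{r\kappa}}\gamma(y).\tag{2.9}$$

By the minimax theorem, the right side is at most $t$ exactly when weights satisfying (2.7) exist. This proves the first statement.

The second follows because $y\in S(x)$ exactly when $y\in Y$ and $v(x)\le t\le\Phi(f(x,y))$ for some $t$. The size bound follows from $|\mathcal I|\le(2N)^p$, when points of faces are written as convex combinations of vertices. □

The constraint $\Phi(f(x,y))\ge t$ holds exactly when some probability vector $\mu$ satisfies $\mu_r\big(\ell_j(f(x,y))-t\big)\ge0$ for all $r$ and $j\in T_r$. So all added constraints can be taken polynomial in the variables, the criteria and their gradients. Neither a constraint qualification nor uniqueness of the follower's solution is needed.

For the pessimistic problem we need a different assumption. It allows some criteria that are not concave. Recall that a differentiable function $\varphi$ is *pseudo-concave* if $\varphi(y)>\varphi(z)$ implies $\nabla\varphi(z)\cdot(y-z)>0$.

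**Assumption 2.2** For each $x\in X$, the map $f(x,\cdot)$ is differentiable on a neighborhood of $Y$, every $\varphi_j(x,\cdot)$ is pseudo-concave and strictly quasi-concave on $Y$, and $v(x)\notin R$.

**Theorem 2.3** *Let $\Phi$ be in Class A and let Assumption 2.2 hold. Then (2.6) determines the points $z_\alpha$ uniquely, and $S(x)\subset\{z_\alpha:\alpha\in\mathcal I\}$. Moreover, (1.2) has the same global optimal decisions $x$ as*

$$\begin{aligned}
\max\ \ &\tau\\
\text{s.t.}\ \ &x\in X,\ \ y\in Y,\ \ \text{(2.6)},\\
&s_\alpha=\Phi(f(x,y))-\Phi(f(x,z_\alpha))\ge0, &&\alpha\in\mathcal I,\\
&\tau\le u(x,z_\alpha)+\mu_\alpha s_\alpha,\quad\mu_\alpha\ge0, &&\alpha\in\mathcal I.
\end{aligned}\tag{2.10}$$

*Proof* Let (2.6) hold. If some $y\in F$ had $\min_J\varphi_j(y)>\omega_\alpha$, pseudo-concavity would give $\nabla\varphi_j(z_\alpha)\cdot(y-z_\alpha)>0$ whenever $\lambda_{\alpha j}>0$. This contradicts (2.6). So $z_\alpha$ solves (2.2), and it is unique by strict quasi-concavity. Lemma 2.2 now gives the inclusion.

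It follows that the inequalities $s_\alpha\ge0$ all hold exactly when $y\in S(x)$. In that case $s_\alpha=0$ exactly when $z_\alpha\in S(x)$. If $s_\alpha>0$, the last constraint is met by a large $\mu_\alpha$. Hence, for each $x$, the largest feasible $\tau$ is $\min_{y\in S(x)}u(x,y)$. □

### 2.2 Equivalent model for Class B in one dimension

On an interval, a rule of Class B can be reduced to rules of Class A by a bounded number of cuts.

**Theorem 2.4** *Let $\Phi$ be in Class B, let $m=1$, and let Assumption 2.1 hold. Then $v(x)\le t$ is equivalent to the solvability of a finite system of inequalities, whose form depends only on $\Phi$ and $Y$. The inequalities are polynomial in $t$, auxiliary variables, and the values and derivatives of $f(x,\cdot)$ at auxiliary points. With this system in place of (2.6)–(2.7), problem (2.8) is equivalent to (1.1).*

*Proof* We must express, for each $r$, that $\min_{j\in T_r}\ell_j\circ f\le t$ on $Y$. Let $P$ be the minimum of $\varphi_j$ over the increasing $j\in T_r$, and let $Q$ be the minimum of $-\varphi_j$ over the decreasing $j\in T_r$. An empty minimum is $+\infty$. The condition holds exactly when $T_r$ contains a constant piece that is at most $t$, or $\min\{P,Q\}\le t$ on $Y$.

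For each decreasing $j\in T_r$, the set $\{P+\varphi_j\ge0\}$ is a closed interval, possibly empty, by concavity. The union of these intervals is $\{P\ge Q\}$. Their endpoints cut $Y$ into at most $2p+1$ closed intervals, on each of which $\min\{P,Q\}$ equals $P$ throughout or equals $Q$ throughout. Hence $\min\{P,Q\}\le t$ on $Y$ if and only if there are points

$$\min Y=\eta_0\le\eta_1\le\dots\le\eta_{2p+1}=\max Y$$

such that, on each $[\eta_{l-1},\eta_l]$, either $\max P\le t$ or $\max Q\le t$.

When finite, $P$ and $Q$ come from monotone rules, which lie in Class A. So each alternative is expressed by Theorem 2.2, applied to the criteria $s\mapsto f(x,\eta_{l-1}+s(\eta_l-\eta_{l-1}))$ on $[0,1]$. Finally, at least one of several systems $G_i\le0$ holds exactly when $\mu_iG_i\le0$ for all $i$ and some probability vector $\mu$. □

### 2.3 Nonexistence of equivalent models in the remaining cases

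**Lemma 2.3** *Let $\Phi$ be in Class B or C. There are $a,d,e\in\mathbb R^q$, with all $d_i>0$, such that for all small $|s|$ and $|\tau|$,*

$$\Phi(a+sd+\tau e)=\Phi(a)+\tau-\chi(s).\tag{2.11}$$

*In Class C, $\chi\equiv0$. In Class B, $\chi(0)=0$ and $\chi(s)>0$ for $s\ne0$.*

*Proof* In Class C, choose $a$ such that $\Phi$ agrees near $a$ with a mixed piece $\ell_j$. Since $c_j$ has entries of both signs, it is orthogonal to a vector $d$ with positive entries. Take any $e$ with $c_j\cdot e=1$.

In Class B, some cell contains ridge points $a,a'$ with $\Phi(a)\ne\Phi(a')$. Put $d=\mathbf 1$ and $e=(a'-a)/(\Phi(a')-\Phi(a))$. The two points have the same active pieces, so $c_j\cdot e=1$ for each active $j$. Hence $H_a(b+\tau e)=H_a(b)+\tau$, and (2.11) holds with $\chi(s)=-H_a(s\mathbf 1)\ge0$. The active pieces are neither constant nor mixed, so $c_j\cdot\mathbf 1\ne0$ for each of them. Thus $\chi(s)\ne0$ for $s\ne0$. □

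We use the following notation.

- In Class C, put $k=m$, $y=w$ and $\pi(y)=-|w|^2$.
- In Class B with $m\ge2$, put $k=m-1$, $y=(w,y_m)$ and $\pi(y)=y_m-|w|^2$.

Let $\psi$ be a $C^2$ function on $\mathbb R^n\times\mathbb R^k$. Call it *normalized* if $\psi$, $\nabla_w\psi$ and $\nabla_w^2\psi$ have norm at most 1 for $x\in X$ and $y\in Y$. For such $\psi$ define

$$f^\psi(x,y):=a+\delta_0\big(\Lambda\pi(y)\,d+\psi(x,w)\,e\big),\qquad\Lambda:=\max_i|e_i|/d_i.\tag{2.12}$$

The $i$th component has Hessian $\delta_0(-2\Lambda d_iI+e_i\nabla_w^2\psi)$ in $w$, which is negative semidefinite. In Class B the variable $y_m$ enters linearly. So these criteria are concave on $Y$. If $\delta_0>0$ is small enough, depending only on $\Phi$ and $Y$, their gradients in $y$ have norm at most 1 and (2.11) gives

$$\Phi\big(f^\psi(x,y)\big)=\Phi(a)+\delta_0\psi(x,w)-\chi\big(\delta_0\Lambda\pi(y)\big).\tag{2.13}$$

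The first consequence is that every rule outside Class A contains all smooth nonconvex followers on polytopes.

**Theorem 2.5** *Let $\Phi$ be in Class B or C. Let $X$ be compact, let $W\subset\mathbb R^k$ be a polytope of dimension $k\ge1$, and let $\psi$ be any $C^2$ function on $\mathbb R^n\times\mathbb R^k$. Put $Y=W$ in Class C and $Y=W\times[0,1]$ in Class B. Then there are $C^2$ criteria satisfying Assumption 2.1 such that, for every $x\in X$, the map $y\mapsto w$ is a bijection from $S(x)$ onto $\operatorname{argmax}_{w\in W}\psi(x,w)$.*

*Proof* Rescale $w$ so that $W$ lies in the unit ball, and normalize $\psi$ by a positive factor. Take the criteria (2.12). In Class C the last term of (2.13) vanishes. In Class B, for each $w\in W$, it vanishes at $y_m=|w|^2\in[0,1]$ and strictly lowers the value at every other $y_m$. □

To exclude every finite reformulation, we use a very permissive definition.

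**Definition 2.2** Fix $\Phi$, $X$ and $Y$. A *finite single level scheme* assigns a maximization problem to each $C^\infty$ map $f$ satisfying Assumption 2.1. Its variables are $x\in X$, points $(x^1,y^1),\dots,(x^M,y^M)$ with $M$ independent of $f$, and auxiliary variables in any fixed set. Feasibility and the objective value at given values of the variables may depend on $f$ only through its restrictions to arbitrarily small neighborhoods of these $M$ points.

The scheme is *exact* if, for each $f$, its problem has an optimal solution and the $x$-component of every optimal solution minimizes $v$ on $X$.

Minimizing $v$ is the case $u=-\Phi\circ f$ of both (1.1) and (1.2). A scheme may use derivatives of all orders, integer variables and discontinuous operations. It need not preserve the feasible set or the optimal value.

**Theorem 2.6** *Let $X\subset\mathbb R^n$, $n\ge1$, be compact with nonempty interior. An exact finite single level scheme exists if and only if $\Phi$ is in Class A, or $\Phi$ is in Class B and $m=1$.*

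*Proof* Sufficiency follows from Theorems 2.2 and 2.4, since $v$ is continuous on $X$.

In the other cases, suppose that an exact scheme with $M$ points exists. After a translation and dilation, assume $[-1,1]^m\subset Y$. If $\psi\ge0$ is normalized and vanishes for $|w|\ge1$, then (2.13) shows that the criteria $f^\psi$ have

$$v(x)=\Phi(a)+\delta_0\max_w\psi(x,w).\tag{2.14}$$

Call a nonnegative compactly supported $C^\infty$ function with maximum 1 a *bump*. Take bumps $\beta_1,\dots,\beta_{M+2}$ with disjoint supports in $X$. Take bumps $\gamma_0,\dots,\gamma_{M+2}$ with disjoint supports in the unit ball of $\mathbb R^k$.

Let $\mathcal E$ be the set of 0–1 matrices of order $M+2$ with exactly one zero row. For $E\in\mathcal E$, denote the index of that row by $i(E)$ and put

$$\psi_E(x,w)=\eta\Big[\Big(1-\sum_i\beta_i(x)\Big)\gamma_0(w)+\sum_{i,l\ge1}E_{il}\,\beta_i(x)\gamma_l(w)\Big].\tag{2.15}$$

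Here $\eta>0$ is so small that all $\psi_E$ are normalized. The function $\psi_E(x,\cdot)$ is nonnegative, and it vanishes identically exactly when $\beta_{i(E)}(x)=1$. By (2.14), these $x$ are precisely the minimizers of $v$.

Since $\mathcal E$ is finite, we can choose $E$ for which the optimal value of the scheme is largest. Take an optimal solution for this $E$. Its $x$-component satisfies $\beta_{i(E)}(x)=1$. Mark the entry $(i,l)$ if one of its $M$ points has its $(x,w)$-coordinates in $\operatorname{supp}\beta_i\times\operatorname{supp}\gamma_l$. At most $M$ entries are marked.

Hence some row $i'\ne i(E)$ has no mark, and row $i(E)$ has an unmarked entry. Replace row $i'$ by zeros and that entry by 1. We obtain $E'\in\mathcal E$ with $i(E')=i'$.

The criteria for $E$ and $E'$ agree near all $M$ points. So the chosen solution is feasible for $E'$ and has the same objective value. By the choice of $E$, it is optimal for $E'$. But $\beta_{i'}(x)=0$, so its $x$-component does not minimize $v$ for $E'$. This contradicts exactness. □

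The leader's objective matters here. A leader who maximizes $v$ simply maximizes $\Phi\circ f$ over $X\times Y$, whatever the rule. Theorem 2.6 identifies the rules whose followers can be eliminated for every leader in (1.1).

### 2.4 The cost of evaluating the optimal value function

Fix $x$. The criteria are now concave on $Y$ and need not be differentiable. A *call* at $y\in Y$ returns $f(y)$ and a supergradient of each $f_i$. We assume that the returned supergradients always have norm at most 1, so the criteria are 1-Lipschitz. Let $\mathcal N(\varepsilon)$ be the least number of calls that suffices, in the worst case, to compute $v(f)$ within $\varepsilon$. Only calls are counted.

We need a lemma on convex sets. It uses the projection construction of Dudley (1974) and Bronshteyn and Ivanov (1975) at successively finer scales; see Arya et al. (2017) for a related hierarchy. Let $\mathbb B$ be the closed unit ball. A *separation oracle* for $K$ either confirms that a point lies in $K$ or returns a halfspace containing $K$ but not the point.

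**Lemma 2.4** *Let $k\ge2$, and let $K\subset\mathbb R^k$ be a compact convex set, possibly empty, that lies in a known ball of radius $\rho_0$ and has a separation oracle. For $0<\delta<1$, one can either certify that $K$ contains no ball of radius $\delta$, or construct a compact convex set $D$ with $K\subset D\subset K+\delta\mathbb B$. This takes $O(\delta^{-(k-1)/2})$ queries, with a constant depending on $k$ and $\rho_0$.*

*Proof* We first round $K$ by the shallow-cut ellipsoid method (Grötschel et al. 1988, Sect. 3.3). In coordinates where the current enclosing ellipsoid is $\mathbb B$, query the $2k$ points on the coordinate axes at distance $1/(2k)$ from the origin. If one of them is outside $K$, its cut gives an enclosing ellipsoid whose volume is smaller by a factor depending only on $k$. If all lie in $K$, so does the ball of radius $1/\Gamma$ about the origin, where $\Gamma=2k^{3/2}$.

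Thus $O(\log(2/\delta))$ queries either give the certificate or give affine coordinates in which $\mathbb B\subset K\subset\Gamma\mathbb B$. We work in these coordinates.

Suppose that we know a compact convex $D$ with

$$K\subset D\subset(1+\rho)K,\qquad0<\rho\le\Gamma.\tag{2.16}$$

Initially $D=\Gamma\mathbb B$ and $\rho=\Gamma$. We show how to halve $\rho$ with $O(\rho^{-(k-1)/2})$ queries. Put $\eta=\rho/(4\Gamma)\le1/4$. Take a $\sqrt\eta$-net, with $O(\eta^{-(k-1)/2})$ points, of the sphere of radius $\Gamma+1$ about the origin. For a net point $s$ define

$$Z_s=\{y\in K:|y-s|\le\operatorname{dist}(s,K)+\eta\},\qquad D_s=\{y\in D:|y-s|\le\operatorname{dist}(s,D)+2\Gamma\rho\}.$$

We claim that a point of $Z_s$ can be found with $O(1)$ queries. Since $D\subset K+\Gamma\rho\mathbb B$, the known set $D_s$ contains $Z_s$. For $y\in D_s$, the point $y/(1+\rho)$ lies in $K$ at distance at most $\operatorname{dist}(s,K)+3\Gamma\rho$ from $s$. Let $y^*$ be the point of $K$ nearest to $s$, and put $\theta=\eta/(3\Gamma\rho)=1/(12\Gamma^2)$. Then

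$$(1-\theta)y^*+\frac{\theta}{1+\rho}D_s\subset Z_s .$$

So $Z_s$ occupies a fraction of the volume of $D_s$ that is bounded below in terms of $k$.

Starting from $D_s$, repeatedly query the centroid $z$ of the current set. If $z\notin K$, intersect the set with the returned halfspace. If $z\in K$, intersect it with $\{y:(z-s)\cdot(y-z)\le0\}$. Until a centroid falls in $Z_s$, no point of $Z_s$ is removed. A halfspace whose boundary passes through the centroid of a convex body contains at most $2/3$ of its volume (Grünbaum 1960). Hence one of the first $O(1)$ centroids lies in $Z_s$. Among the queried points in $K$, the point $y_s$ nearest to $s$ therefore belongs to $Z_s$. This proves the claim.

Let $\nu$ be a unit vector and let $\bar y$ maximize $\nu\cdot y$ on $K$. The ray from $\bar y$ in direction $\nu$ meets the sphere at distance at least 1 from $\bar y$. Choose a net point $s$ within $\sqrt\eta$ of the intersection. Then $\nu\cdot(s-\bar y)\ge1/2$, and the component of $s-\bar y$ orthogonal to $\nu$ has length at most $\sqrt\eta$. So $|s-\bar y|\le\nu\cdot(s-\bar y)+\eta$, and

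$$\nu\cdot(s-y_s)\le|s-y_s|\le|s-\bar y|+\eta\le\nu\cdot(s-\bar y)+2\eta .$$

Thus $\nu\cdot\bar y\le\nu\cdot y_s+2\eta$. As $\nu$ was arbitrary,

$$K\subset\operatorname{conv}\{y_s\}+2\eta\mathbb B\subset(1+2\eta)K .$$

Since $2\eta\le\rho/2$, this gives (2.16) with $\rho/2$ in place of $\rho$.

Stop when $2\rho_0\rho\le\delta$. In the original coordinates we then have $D\subset K+\delta\mathbb B$. The costs of the stages form a geometric series with the stated sum. □

**Theorem 2.7** *Fix $\Phi$ and $Y$. As $\varepsilon\to0$,*

$$\mathcal N(\varepsilon)=\begin{cases}O(\log(1/\varepsilon))&\text{in Class A, and in Class B with }m=1,\\ \Theta(\varepsilon^{-(m-1)/2})&\text{in Class B with }m\ge2,\\ \Theta(\varepsilon^{-m/2})&\text{in Class C.}\end{cases}$$

*In Class A, more precisely, $\mathcal N(\varepsilon)=O\big(m|\mathcal I|\log(2+|\mathcal I|\operatorname{diam}Y/\varepsilon)\big)$, with a constant depending only on $\Phi$. The lower bounds also hold for randomized methods with success probability at least $2/3$.*

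*Proof* *Class A.* We use the center of gravity method (Nemirovsky and Yudin 1983). This deterministic method maximizes a concave function of oscillation at most $\Omega$, on a compact convex set of dimension at most $m$. Within $O(m\log(2+\Omega/\eta))$ calls it queries a point whose value is within $\eta$ of the maximum. Apply it to each problem (2.2) with $\eta=\varepsilon/|\mathcal I|$.

Let $\hat f_i$ be the minimum of all the affine majorants of $f_i$ obtained. Every answer received is also a valid answer for $\hat f$, so the guarantee of the method applies to $\hat f$ too. The maps $f$ and $\hat f$ agree at the queried points, and hence $v_\alpha(\hat f)\le v_\alpha(f)+\eta$. By Theorem 2.1, $|v(\hat f)-v(f)|\le\varepsilon$. The number $v(\hat f)$ is found by linear programming, as in (2.9).

*Class B with $m=1$.* For each $r$, use the functions $P$ and $Q$ from the proof of Theorem 2.4. It suffices to approximate $\max_Y\min\{P,Q\}$ when both are finite. For each decreasing $j\in T_r$, find by bisection a point where the concave function $P+\varphi_j$ is within $\varepsilon$ of its maximum. If the value there is negative, put $I_j=\emptyset$. Otherwise bisect on both sides to approximate $\{P+\varphi_j\ge0\}$ from inside by a closed interval $I_j$.

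With $O(\log(1/\varepsilon))$ calls we obtain $P+\varphi_j\ge0$ on $I_j$ and $P+\varphi_j\le\varepsilon$ outside it. So $\min\{P,Q\}$ equals $Q$ on $\bigcup_jI_j$ and is within $\varepsilon$ of $P$ elsewhere. At most $2p+1$ problems of Class A remain. Solving them within $\varepsilon$ gives a total error of at most $2\varepsilon$.

*Upper bound for Class B with $m\ge2$.* Given $t$ and a small $\delta$, apply Lemma 2.4 to

$$K_j=\{y\in Y:\varphi_j(y)\ge\sigma_jt\}$$

for each nonconstant piece. Each separation query costs at most one call. Let $D_j$ be the resulting set, with $D_j=\emptyset$ if the lemma gives the certificate. For a constant $L$ depending only on $\Phi$ and $Y$, we have

$$\varphi_j\ge\sigma_jt-L\delta\ \text{ on }Y\cap D_j,\qquad\varphi_j\le\sigma_jt+L\delta\ \text{ on }Y\setminus D_j.$$

This is clear when $K_j\subset D_j\subset K_j+\delta\mathbb B$. In the other case, let $\rho_Y$ be the inradius of $Y$. If the second inequality failed at $y$, then for large $L$ the set $K_j$ would contain $y+(\delta/\rho_Y)(Y-y)$. That set contains a ball of radius $\delta$, contrary to the certificate.

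Put $G_j=Y\cap D_j$ for increasing pieces and $G_j=Y\setminus D_j$ for decreasing pieces. For a constant piece, put $G_j=Y$ if its value is at least $t$, and $G_j=\emptyset$ otherwise. If $\bigcup_r\bigcap_{j\in T_r}G_j$ is nonempty, then $v(f)\ge t-L\delta$. If it is empty, then $v(f)\le t+L\delta$.

One call locates $v(f)$ in an interval of bounded length. Take $t$ to be its midpoint and $\delta$ a sufficiently small fixed multiple of its length. The test reduces the length by a factor $3/4$. Repeating it until the length is at most $\varepsilon$ costs $O(\varepsilon^{-(m-1)/2})$ calls in total.

*Upper bound for Class C.* Fix $y^0\in Y$. For each $i$, apply Lemma 2.4 in $\mathbb R^{m+1}$ to

$$\{(y,s):y\in Y,\ f_i(y^0)-\operatorname{diam}Y-1\le s\le f_i(y)\}.$$

This set contains a ball of fixed radius, so for small $\delta$ the lemma returns a set $D$. The upper boundary of $D$ approximates $f_i$ within $2\delta$ on $Y$. Since $\Phi$ is Lipschitz, we obtain $v(f)$ within $O(\delta)$ from $O(\delta^{-m/2})$ calls.

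*Lower bounds.* Use (2.12) and (2.14), with $k=m-1$ in Class B and $k=m$ in Class C. The change of coordinates made for (2.14) affects only the constant $\delta_0$. Fix a bump $\gamma$ supported in the unit ball. For small $\rho$, the unit ball of $\mathbb R^k$ contains $n_\rho=\Theta(\rho^{-k})$ disjoint closed balls of radius $\rho$, with centers $w^l$. The functions

$$\psi_l(w)=\eta\rho^2\gamma\big((w-w^l)/\rho\big)$$

are normalized for a fixed $\eta>0$. Choose $\rho$ so that $\delta_0\eta\rho^2=3\varepsilon$. Then the optimal values for $\psi=0$ and $\psi=\psi_l$ differ by $3\varepsilon$. The two instances give identical answers unless the $w$-coordinate of a call lies in the $l$th ball.

Run a method with fewer than $n_\rho/3$ calls on $\psi=0$. Some ball is visited with probability less than $1/3$. The method therefore cannot succeed with probability $2/3$ on both $\psi=0$ and the corresponding $\psi_l$. Since $n_\rho=\Theta(\varepsilon^{-k/2})$, the lower bounds follow. □

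## 3 Applications to newsvendor problems

We extend the newsvendor model of Zhu and Guo (2017) to $m$ products; see also Guo and Ma (2014). The demand $y$ and the order $x$ lie in a box $Y=X$. Let $g$ be a nondegenerate normal density, rescaled affinely so that its range on $Y$ is $[0,1]$. Let $o_i>0$ and $b_i>0$ be the losses per unit of surplus and shortage of product $i$. Adding the squared regrets gives the satisfaction function

$$h(x,y)=1-\frac1{h_0}\sum_{i=1}^m\Big(o_i^2\max\{x_i-y_i,0\}^2+b_i^2\max\{y_i-x_i,0\}^2\Big),\tag{3.1}$$

where $h_0$ is the largest value of the sum on $X\times Y$. The criteria are $f=(g,h)$. The elements of $S(x)$ in Models I, II, III and IV are called the active, daring, passive and apprehensive focus points of $x$.

The function $h$ is differentiable and strictly concave in $y$, and $g$ is pseudo-concave and strictly quasi-concave. The rules of Models I and IV have $R=\emptyset$, so Assumption 2.2 holds for both. In Model IV there are two decreasing pieces, and only vertices and edges occur in $\mathcal I$. Theorem 2.3 gives the following result.

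**Corollary 3.1** *In this newsvendor model, every apprehensive focus point is a vertex of $Y$ or the unique maximizer of $\min\{g,h(x,\cdot)\}$ on an edge of $Y$. The optimal apprehensive orders are the optimal decisions of (2.10) with $u=h$.*

For one product, the two endpoints of $Y$ suffice. The following example shows that edges are needed for two products.

Let both demands range over $[200,800]$, and rescale this interval to $[-1,1]$. Let all unit losses be equal, so that $h(x,y)=1-|y-x|^2/8$. Take

$$g(y)=\frac{16}{15}\left[\Big(\frac12\Big)^{(y_1-y_2)^2}\Big(\frac{53}{64}\Big)^{(y_1+y_2)^2}-\frac1{16}\right],$$

which comes from a normal density with correlation about $0.572$. Consider the order $x=(-1,-1)$. On the edge $y_1=1$, the function $h$ decreases in $y_2$, the function $g$ increases for $y_2\le0$, and both equal $3/8$ at $y_2=0$. So the candidate on this edge is $(1,0)$. Table 2 lists all eight candidates.

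**Table 2** Candidates for the apprehensive focus points of $x=(-1,-1)$

| Face | Candidates | $g$ | $h$ | $\min\{1-g,1-h\}$ |
|---|---|---|---|---|
| Vertex | $(-1,-1)$ | 0.435 | 1.000 | 0.000 |
| Vertex | $(1,1)$ | 0.435 | 0.000 | 0.565 |
| Vertex | $(1,-1)$, $(-1,1)$ | 0.000 | 0.500 | 0.500 |
| Edge | $(-0.572,-1)$, $(-1,-0.572)$ | 0.523 | 0.977 | 0.023 |
| Edge | $(1,0)$, $(0,1)$ | 0.375 | 0.375 | 0.625 |

The apprehensive focus points of the order $(200,200)$ are thus the demands $(800,500)$ and $(500,800)$. Neither is a vertex.

The passive retailer behaves differently. Zhu and Guo reduce Model III to two demands when $m=1$. For $m\ge2$, no bounded number of demands works for all concave satisfaction functions, even with one fixed normal likelihood.

**Theorem 3.1** *Let $m\ge2$ and $X=Y=[-1,1]^m$, and let $g$ be the rescaled standard normal density. No finite single level scheme has the following property: for every $C^\infty$ function $h$ that is strictly concave in $y$ and takes values in $[0,1]$ on $X\times Y$, the scheme has an optimal solution, and all its optimal decisions $x$ are optimal in Model III.*

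*Proof* Suppose that such a scheme uses $M$ points. Let $t_0\in(0,1)$ be the value of $g$ on the sphere $|y|=1/2$. Define $\psi_E(x,y)$ by (2.15), now with bumps $\gamma_l$ on $\mathbb R^m$ that have disjoint supports and attain their maxima on this sphere. This is possible because $m\ge2$. Put

$$h_E(x,y)=1-t_0-\delta\big(|y|^2-\tfrac14+\psi_E(x,y)\big).$$

For small $\eta,\delta>0$, all $h_E$ are strictly concave in $y$ and take values in $[0,1]$.

At a passive focus point we have $1-h_E=v(x)$. Otherwise $1-h_E>g=v(x)$ there, and the point is a local maximizer of $g$ on $Y$. It is then the origin, where $g=1\ge1-h_E$, a contradiction. So the leader of Model III minimizes $v$.

If $\psi_E(x,\cdot)\equiv0$, then $v(x)=t_0$. Otherwise $\psi_E(x,\cdot)$ is positive at a point of the sphere. Slightly inside that point both $g$ and $1-h_E$ exceed $t_0$, so $v(x)>t_0$. Hence the optimal orders are exactly those with $\beta_{i(E)}(x)=1$. The marking argument in the proof of Theorem 2.6, with $y$ in place of $w$, gives a contradiction. □

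A finite reformulation of the passive model with several products must therefore use more about the satisfaction function than its concavity, for example the explicit form (3.1).

## 4 Conclusions

We have classified the BLPPs whose follower maximizes a continuous piecewise affine rule of concave criteria over a polytope. If the rule has no mixed piece and finitely many ridge values, finitely many convex problems control the follower. This gives an explicit single level equivalent of the optimistic problem for differentiable criteria, and a method of logarithmic cost for the follower's optimal value. Every other rule can imitate an arbitrary smooth follower on a polytope with at most one extra variable. Among these rules, only Class B on an interval retains a finite reformulation, and this is the setting of Models II and III of Zhu and Guo. In the remaining cases we have found the exact order of the number of evaluations.

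The results have limits. The single level problems are in general nonconvex, and the equivalence concerns global solutions. Their size can grow exponentially with the size of the rule, and it depends on the number of vertices, which is $2^m$ for a box. The pessimistic reformulation needs Assumption 2.2. Classifying rules with curved pieces, and followers with nonlinear constraints, remains open.
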